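# Sharp Conditions on the Weights of the Generalized Most-Often-Selected-Variable Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized most-often-selected-variable (GMOSV) rule of Csizmadia and Illés adds a weight $p_k>0$ to the scores of the two variables of pivot $k$, and prefers variables of high score. It is known to prevent cycling when the weights are nondecreasing. Allowing arbitrary initial scores and tie-breaking, we determine how far this assumption can be relaxed in two classes of weights.

First, on problems with $n\ge6$ variables, the simplex algorithm is finite for all weights in $[1,\lambda]$ if and only if $\lambda<(h+1)/(h-1)$, where $h=\lfloor n/2\rfloor$. Second, if the ratios $p_{k+1}/p_k$ are periodic, then the simplex, MBU simplex and criss-cross algorithms are finite on all problems if and only if the weights are monotone, in either direction. For every nonconstant periodic weight sequence, the simplex algorithm can cycle even with zero initial scores and ties broken by minimal index. The finiteness proofs also cover all nonincreasing weights and all weights with $p_{k+1}/p_k\to1$.

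**Keywords:** linear programming, pivot algorithms, cycling, **s**-monotone index selection rules.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

Consider the linear programming problem

$$\min\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad A\mathbf x=\mathbf b,\quad \mathbf x\ge\mathbf 0, \tag{P-LP}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. The simplex, monotonic build-up (MBU) simplex [2] and criss-cross [13] algorithms only narrow the choice of a pivot down to a set of candidates. An index selection rule makes the final choice, and it has to prevent cycling.

Csizmadia and Illés [8] describe such a rule by a vector $\mathbf s$ of scores, the candidate of highest score being chosen. They introduced the **s**-monotone rules, under which these algorithms are finite. The class contains Bland's minimal index rule [5] and Zhang's last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules [14, 15]. Its main new member is GMOSV, which raises the scores of both variables of pivot $k$ by $p_k$. The weights $p_k$ are required to be nondecreasing, and constant weights give MOSV.

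Later work supplied the proof for the criss-cross algorithm [6], extended the framework to linear complementarity [9] and quadratic programming [7], and tested it computationally [11]. We know of no finiteness theorem or cycling example for GMOSV when the assumption on the weights is dropped. We prove the following. Unless stated otherwise, finiteness refers to all initial scores and all ways of breaking ties.

1. **An exact threshold** (Theorem 4.3). Let $n\ge6$ and $h=\lfloor n/2\rfloor$. The simplex algorithm on $n$ variables, and the MBU simplex algorithm on $n+1$ variables, are finite for all weights in $[1,\lambda]$ exactly when
$$\lambda<\frac{h+1}{h-1}.$$
The extremal example has nonzero initial scores. For the criss-cross algorithm the threshold lies between $(n+1)/(n-1)$ and $(h+1)/(h-1)$.
2. **A dichotomy** (Theorem 4.4). Suppose that $p_{k+\tau}=\gamma p_k$ for all $k$. Each of the three algorithms is finite on all problems exactly when $p$ is monotone. If $p$ is not monotone and $\gamma\ge1$, the simplex algorithm can cycle from zero scores with ties broken by minimal index. The weights $1,1+\varepsilon,1,1+\varepsilon,\dots$ are an instance, for every $\varepsilon>0$.
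3. **New finite rules** (Theorem 3.1, Corollary 3.5). All three algorithms are finite if the weights are nonincreasing, even if they are summable. They are also finite if $p_{k+1}/p_k\to1$.

The proofs in [8] follow one least preferred variable through two consecutive moves. For general weights these two moves give no contradiction, so we follow a chain of such variables and count its members.

Our examples are drawn in the plane, a method due to Beale [4] and developed by Avis, Kaluzny and Titley-Péloquin [3]. Their tableaus repeat after two pivots, as do those of the six-variable examples of Hall and McKinnon [10]. In Section 4.3 one part of a problem steers the objective of another, an idea familiar from deformed products [1].

For a basis $B$ we write $(t_{ij})=A_B^{-1}A$ and $\bar{\mathbf b}=A_B^{-1}\mathbf b$, and $\bar{\mathbf c}$ for the reduced costs. The *direction* of a nonbasic variable $j$ is the vector $\mathbf d$ with $d_j=1$, $d_i=-t_{ij}$ for $i\in B$, and zeros elsewhere. It satisfies $A\mathbf d=\mathbf 0$ and $\mathbf c^T\mathbf d=\bar c_j$. We use the orthogonality theorem in the following form.

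**Result 1.1** (see Klafszky and Terlaky [12]). For every basis, the rows of $A_B^{-1}A$ and the vector $\mathbf c-\bar{\mathbf c}$ are orthogonal to the kernel of $A$.

Section 2 gives the definitions. Section 3 proves the finiteness results, and Section 4 constructs the matching examples. Section 5 lists what remains open.

## 2 The GMOSV rule with arbitrary weights

An iteration consists of two *selections*, each made from a set of *candidates*.

1. **Simplex.** The first candidates are the nonbasic variables with $\bar c_j<0$. The second are the basic variables attaining the minimum in the ratio test.
2. **MBU simplex.** The algorithm starts from a feasible basis. It chooses a driving variable $g$ with $\bar c_g<0$ and keeps it until it enters. The first candidates are the basic variables attaining
$$\vartheta=\min\{\bar b_i/t_{ig}:t_{ig}>0\}.$$
If $r$ is selected, let $\theta=\min\{\bar c_j/|t_{rj}|:\bar c_j\ge0,\ t_{rj}<0\}$. If $\theta<|\bar c_g|/t_{rg}$, the second candidates are the variables attaining $\theta$ (an *auxiliary pivot*). Otherwise $g$ enters (a *driving pivot*).
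3. **Criss-cross.** The first candidates are all variables with $\bar b_i<0$ or $\bar c_j<0$. If a nonbasic $q$ is selected, the second candidates are the basic $i$ with $t_{iq}>0$. If a basic $r$ is selected, they are the nonbasic $j$ with $t_{rj}<0$.

The dual simplex and dual MBU simplex algorithms are the primal ones applied to the negative transposed tableau, so all our results hold for them too.

**Definition 2.1** (GMOSV rule). Let positive weights $p_0,p_1,\dots$ and initial scores $\mathbf s\in\mathbb R^n$ be given. Each selection takes a candidate of maximal score. After iteration $k$, the scores of the entering and the leaving variable increase by $p_k$.

As in [8], ties may be broken arbitrarily. An algorithm is *finite* if it has no infinite run, and otherwise it *can cycle*. The rule of [8] is the case of nondecreasing weights and zero initial scores.

**Definition 2.2** (Stall). A *stall* is a finite or infinite sequence of consecutive iterations subject to the following condition.

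1. For the simplex algorithm, all pivots are degenerate.
2. For the MBU simplex algorithm, all pivots are auxiliary, with the same $g$, the same $\vartheta$, and $\theta=0$.
3. For the criss-cross algorithm, there is no condition.

A variable is *moving* if it enters or leaves the basis during the stall.

**Proposition 2.1.** *Every infinite run ends in an infinite stall. In a stall, a moving variable whose tableau entry has the sign required by a ratio test attains the minimum in that test.*

*Proof.* For the criss-cross algorithm there is nothing to prove. In the simplex algorithm the objective value is eventually constant. During a stall the basic solution is constant, so every moving variable has value zero.

For the MBU simplex algorithm, let $\hat{\mathbf x}$ be the solution of $A\mathbf x=\mathbf b$ with $\hat x_g=\vartheta$ and all other nonbasic variables zero. It is nonnegative if the basis is feasible. The leaving variable vanishes in $\hat{\mathbf x}$. Hence, if $\hat{\mathbf x}\ge\mathbf 0$, the ratio test after an auxiliary pivot gives $\vartheta'\ge\vartheta$ and $\hat{\mathbf x}'\ge\mathbf 0$, with $\hat{\mathbf x}'=\hat{\mathbf x}$ if $\vartheta'=\vartheta$. After a driving pivot, $\hat{\mathbf x}$ is the basic solution. Thus $\hat{\mathbf x}\ge\mathbf 0$ throughout; compare [2].

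Nonnegative reduced costs stay nonnegative, so there are finitely many driving pivots. An auxiliary pivot increases $\bar c_g$ by $\theta t_{rg}$. After the last driving pivot, $\vartheta$ and $\bar c_g$ are nondecreasing and are determined by the basis. They are therefore eventually constant, which gives a stall. In a stall $\hat{\mathbf x}$ and $\bar{\mathbf c}$ are constant, so $\hat x_i=\bar c_i=0$ for every moving $i$. $\square$

**Definition 2.3** (Move, rival). The selections of a stall, ordered in time, are its *moves*. For a move $\mu$, its *level* $s(\mu)$ is the score of the selected variable before the iteration, and $p(\mu)$ is the weight of the iteration. A *rival* of $\mu$ is a moving variable that was a candidate at $\mu$ but was not selected.

At the time of $\mu$, every rival has score at most $s(\mu)$. Two moves are *opposite* if one is entering and the other is leaving.

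## 3 Finiteness of pivot algorithms with the GMOSV rule

This section proves two theorems, both for arbitrary initial scores.

**Theorem 3.1.** *If the weights are nondecreasing or nonincreasing, then the simplex, MBU simplex and criss-cross algorithms with the GMOSV rule are finite.*

The nondecreasing case is the known one [8, 6].

**Theorem 3.2.** *Let $n\ge6$. Put $\nu=\lfloor n/2\rfloor$ for the simplex and MBU simplex algorithms, and $\nu=n$ for the criss-cross algorithm. Suppose that a stall has at most $n$ moving variables and that its weights lie in an interval $[w,\lambda w]$ with*
$$\lambda<\frac{\nu+1}{\nu-1}.$$
*Then the stall has fewer than $5^n$ iterations.*

The first lemma is the classical argument with almost terminal tableaus [5, 13, 8]. We need it for two moves that may be far apart.

**Lemma 3.3.** *Let a variable $l$ make opposite moves $\mu<\mu'$ in a stall, and suppose that $\mu$ has no rival. Then some rival of $\mu'$ makes a move $\kappa$ after $\mu$ and before the iteration of $\mu'$. For the simplex and MBU simplex algorithms, $\kappa$ can be taken to be entering if $\mu$ is entering, and leaving if $\mu$ is leaving.*

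*Proof.* Let $l$ enter in iteration $r$ and leave in iteration $t$, in either order. Write $B^k$, $\mathbf x^k$ and $\bar{\mathbf c}^k$ for the basis, basic solution and reduced costs before iteration $k$. Define two vectors.

- Let $\boldsymbol\rho=\bar{\mathbf c}^r$ if $l$ is selected first in iteration $r$. Otherwise let $\boldsymbol\rho$ be the pivot row of that iteration.
- If $l$ is selected second in iteration $t$, let $\mathbf d$ be the direction of the entering variable. Otherwise let $\mathbf d$ be the direction of $g$ in the MBU simplex algorithm, and $\mathbf d=\mathbf x^t$ in the criss-cross algorithm.

In all cases $\rho_l<0$ and $d_l<0$.

Suppose first that we are not in the case $\boldsymbol\rho=\bar{\mathbf c}^r$, $\mathbf d=\mathbf x^t$. Then $\boldsymbol\rho^T\mathbf d\le0$. Indeed, by Result 1.1, the product of $\bar{\mathbf c}^r$ and an entering direction is a negative reduced cost, and the product of a row and a direction is zero. The product of a criss-cross pivot row and $\mathbf x^t$ is the negative right-hand side of that row.

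Since $\rho_ld_l>0$, there is an $i\ne l$ with $\rho_id_i<0$. In the MBU case $i\ne g$, because $\rho_gd_g>0$. From $\rho_i\ne0$ we get $i\notin B^{r+1}$, and from $d_i\ne0$ we get $i\in B^{t+1}$. So $i$ is moving.

By Proposition 2.1, $i$ is a rival of the entering move if $\rho_i<0$, and of the leaving move if $d_i<0$. As $\mu$ has no rival, $i$ is a rival of $\mu'$. If $r<t$, then $i\in B^t\setminus B^{r+1}$, so $i$ enters strictly between the two iterations. If $t<r$, then $i\in B^{t+1}\setminus B^r$, so it leaves strictly between them.

In the remaining case, both moves are first selections of the criss-cross algorithm. Result 1.1 gives $(\mathbf x^r-\mathbf x^t)^T(\bar{\mathbf c}^r-\bar{\mathbf c}^t)=0$, that is,
$$\sum_i\left(x_i^r\bar c_i^t+x_i^t\bar c_i^r\right)=0.$$
The term of $l$ is positive, so the term of some $i\ne l$ is negative. This $i$ is basic in exactly one of $B^r$ and $B^t$, so it moves after $\mu$ and before the iteration of $\mu'$. It is also a candidate at $\mu$ or at $\mu'$, and hence a rival of $\mu'$. $\square$

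In particular, **no variable makes two opposite moves that are both without a rival**.

We now choose a class $\mathcal M$ of moves in a stall with at most $n$ moving variables. For the simplex and MBU simplex algorithms, consider the variables that enter without a rival and the variables that leave without a rival. These two sets are disjoint, so one of them has at most $\lfloor n/2\rfloor$ elements. Accordingly, let $\mathcal M$ consist of all entering moves or of all leaving moves. For the criss-cross algorithm, let $\mathcal M$ consist of all moves. In every case,

$$\text{at most }\nu\text{ variables make a move of }\mathcal M\text{ without a rival.}\tag{1}$$

Let $S$ be the smallest score of a moving variable at the end of the stall. For an infinite stall we take limits, and $S=\infty$ is possible. Call $\mu\in\mathcal M$ *closing* if $s(\mu)<S$ and all later moves of $\mathcal M$ have larger level.

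**Lemma 3.4.**

1. *If $\kappa\in\mathcal M$ and $s(\kappa)<S$, then some closing move $\mu\ge\kappa$ has $s(\mu)\le s(\kappa)$.*
2. *A closing move has no rival.*
3. *If $\mu$ is closing and $s(\mu)+p(\mu)<S$, then there are moves $\mu<\kappa\le\mu^+$ such that $\mu^+$ is closing and*
$$s(\mu^+)\le s(\mu)+p(\mu)-p(\kappa).\tag{2}$$

*Proof.* 1. Since $s(\kappa)<S$, only finitely many moves of $\mathcal M$ have level at most $s(\kappa)$. Take the last one.

2. A rival of $\mu$ has score at most $s(\mu)<S$, so it moves again. Its next move comes after $\mu$, belongs to $\mathcal M$, and has level at most $s(\mu)$. This is impossible.

3. The variable of $\mu$ moves again, and its next move $\mu'$ has level $s(\mu)+p(\mu)$. By part 2 and Lemma 3.3, a rival of $\mu'$ makes a move $\kappa\in\mathcal M$ after $\mu$ and before the iteration of $\mu'$. Therefore $s(\kappa)+p(\kappa)\le s(\mu)+p(\mu)<S$. Apply part 1 to $\kappa$. $\square$

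*Proof of Theorem 3.1.* An infinite run contains an infinite stall in which every moving variable moves infinitely often. Consider such a stall.

If the weights are nondecreasing, then $S=\infty$ and a closing move $\mu$ exists. Inequality (2) gives $s(\mu^+)\le s(\mu)$, a contradiction.

Let the weights be nonincreasing. Take a variable whose score tends to $S$, and one of its moves $\kappa_0\in\mathcal M$. Then $s(\kappa_0)+p(\kappa_0)<S$, so Lemma 3.4 gives a closing move $\mu_0$ with $s(\mu_0)+p(\mu_0)<S$. In (2) we have $p(\kappa)\ge p(\mu^+)$, whence
$$s(\mu^+)+p(\mu^+)\le s(\mu)+p(\mu).$$
We obtain an infinite chain $\mu_0<\mu_1<\cdots$ of closing moves along which $s(\mu_j)+p(\mu_j)$ does not increase. Two of these moves belong to the same variable. But the score of a variable strictly increases with each of its moves, a contradiction. $\square$

*Proof of Theorem 3.2.* It suffices to consider finite stalls, and by scaling we may take $w=1$. The hypothesis says that $(\nu-1)(\lambda-1)<2$. Since $\nu\ge3$, it also gives $\lambda<2$.

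We claim that some moving variable moves at most four times. Suppose not. The first two moves of a variable with final score $S$ then have level at most $S-4$, and one of them lies in $\mathcal M$. So there is a closing move $\mu_0$ with $s(\mu_0)\le S-4$.

Put $\mu_{j+1}=\mu_j^+$. By (2),
$$s(\mu_{j+1})-s(\mu_j)\le p(\mu_j)-1\le\lambda-1.$$
For $j\le\nu-1$ this gives
$$s(\mu_j)+p(\mu_j)\le S-4+(\nu-1)(\lambda-1)+\lambda<S,$$
so the chain can be continued up to $\mu_\nu$.

None of $\mu_0,\dots,\mu_\nu$ has a rival. By (1), two of them, $\mu_i<\mu_j$, belong to the same variable. They are not opposite, so this variable makes another move between them. Therefore
$$p(\mu_i)+1\le s(\mu_j)-s(\mu_i)\le p(\mu_i)-1+(\nu-1)(\lambda-1).$$
This contradicts the hypothesis and proves the claim.

Deleting the at most four iterations of such a variable leaves at most five stalls, each with fewer moving variables. By induction, a stall with at most $u\le n$ moving variables has at most $5(5^{u-1}-1)+4=5^u-1$ iterations. $\square$

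**Corollary 3.5.** *If $p_{k+1}/p_k\to1$, then all three algorithms with the GMOSV rule are finite.*

*Proof.* For fixed $n$, the ratio of the largest to the smallest of $p_k,\dots,p_{k+5^n}$ tends to 1. So Theorem 3.2 excludes an infinite stall. $\square$

## 4 Cycling of pivot algorithms with the GMOSV rule

When $\mathbf b=\mathbf 0$, it is enough to make the simplex algorithm cycle.

**Lemma 4.1.** *Let $\mathbf b=\mathbf 0$. Every run of the simplex algorithm is a run of the criss-cross algorithm. The MBU simplex algorithm makes the same selections from the same candidates on a problem with one more variable.*

*Proof.* The first statement holds because $\bar{\mathbf b}=\mathbf 0$ in every basis.

For the second, minimize $-\xi_g$ over all $(\boldsymbol\xi,\xi_g)\ge\mathbf 0$ such that $\boldsymbol\xi-\xi_g\mathbf c$ lies in the row space of $A$. Each basis $B$ of the original problem gives the tableau
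$$\xi_j-\sum_{i\in B}t_{ij}\xi_i-\bar c_j\xi_g=0\qquad(j\notin B).$$
The driving variable is $\xi_g$, and all other reduced costs vanish. The first candidates are the $j$ with $\bar c_j<0$. If $q$ is selected, the second candidates are the $i$ with $t_{iq}>0$, and the pivot is auxiliary. $\square$

### 4.1 Problems built from regular polygons

Let $h\ge3$ and $n=2h$. Let $V_j$, with $j$ taken modulo $h$, be the consecutive vertices of a regular $h$-gon with centre $(0,0,1)$ in the plane $z_3=1$ of $\mathbb R^3$. For a small $\varepsilon>0$ put
$$P_{2j-1}=V_j+2\varepsilon(V_j-V_{j-1}),\qquad P_{2j}=V_j+\varepsilon(V_j-V_{j-1}).$$
Let $a_i$ be the linear form that vanishes at $P_{i-2}$ and $P_{i-1}$ and equals 1 at the centre. Consider
$$\min\ -z_3\quad\text{s.t.}\quad x_i=a_i(\mathbf z),\quad x_i\ge0\qquad(i=0,\dots,n-1).\tag{3}$$
Eliminating the free vector $\mathbf z$ gives a (P-LP) with $n$ variables, $n-3$ equations and $\mathbf b=\mathbf 0$. Indices of variables are taken modulo $n$. Let $B_k$ be the complement of $\{k,k+1,k+2\}$.

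**Lemma 4.2.** *For sufficiently small $\varepsilon$, every $B_k$ is a basis of (3) with the following properties.*

1. *Variable $k$ is an entering candidate. There is no other if $k$ is even, and no other except possibly $k+1$ if $k$ is odd.*
2. *If $k$ enters, the set of leaving candidates is $\{k+3\}$ for even $k$, and $\{k+3,k+4\}$ for odd $k$.*

*Proof.* Let $\ell_j$ be the form that vanishes at $V_{j-1}$ and $V_j$ and equals 1 at the centre. Then $a_{2j+1}=\ell_j$, and $a_{2j}\to\ell_j$ as $\varepsilon\to0$. Hence $a_i$ is positive at $P_{2j-1}$ and $P_{2j}$ unless $i\in\{2j,\dots,2j+3\}$. The remaining signs are:

| | $a_{2j}$ | $a_{2j+1}$ | $a_{2j+2}$ | $a_{2j+3}$ |
|---|:-:|:-:|:-:|:-:|
| $P_{2j-1}$ | $0$ | $0$ | $-$ | $-$ |
| $P_{2j}$ | $+$ | $0$ | $0$ | $-$ |

The last column follows from $\ell_{j+1}(V_j)=0<\ell_{j+1}(V_{j-1})$. By continuity, $a_{2j+2}(V_j-V_{j-1})<0$ as well. Since $a_{2j+2}(P_{2j})=0$, we get $a_{2j+2}(P_{2j-1})<0$ and $a_{2j+2}(V_j)>0$. Shifting the index gives $a_{2j}(V_{j-1})>0$. The point $P_{2j}$ lies strictly between $V_{j-1}$ and $P_{2j-1}$, so $a_{2j}(P_{2j})>0$.

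Evaluation at $P_{k-1},P_k,P_{k+1}$ shows that $a_k,a_{k+1},a_{k+2}$ are independent. Thus $B_k$ is a basis. Increasing $x_k$ moves $\mathbf z$ along $P_k$, and part 2 follows from the signs above.

The reduced costs satisfy $-z_3=\sum_{i=k}^{k+2}\bar c_ia_i(\mathbf z)$. Evaluation at the same three points gives
$$\bar c_k=\frac{-1}{a_k(P_k)}<0,\qquad \bar c_{k+2}=\frac{-1}{a_{k+2}(P_{k-1})}>0,\qquad \bar c_{k+1}\,a_{k+1}(P_{k+1})=\frac{a_k(P_{k+1})}{a_k(P_k)}-1.$$
For $k=2j$, the positive number $a_k(P_k)$ tends to 0, while $a_k(P_{k+1})\to\ell_j(V_{j+1})>0$. So $\bar c_{k+1}>0$. $\square$

We call the step from $B_k$ to $B_{k+1}$, in which $k$ enters and $k+3$ leaves, *main pivot $k$*. Starting at $B_0$, the GMOSV rule can make the main pivots $0,1,2,\dots$ forever, provided that
$$s_k\ge s_{k+1}\quad\text{and}\quad s_{k+3}\ge s_{k+4}\qquad\text{before every odd main pivot }k.\tag{4}$$

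### 4.2 Bounded weights

**Theorem 4.3.** *Let $n\ge6$, $h=\lfloor n/2\rfloor$ and $\lambda\ge1$. Consider the GMOSV rule with all initial scores and all weight sequences in $[1,\lambda]$.*

1. *The simplex algorithm is finite on all problems with $n$ variables if and only if $\lambda<(h+1)/(h-1)$.*
2. *The same condition is necessary and sufficient for the MBU simplex algorithm on $n+1$ variables.*
3. *The criss-cross algorithm on $n$ variables is finite if $\lambda<(n+1)/(n-1)$, and can cycle if $\lambda\ge(h+1)/(h-1)$.*

*Proof.* Finiteness follows from Proposition 2.1 and Theorem 3.2. In part 2 we use that the driving variable does not move in a stall.

For the examples we may assume $n=2h$, since a zero column can be added. Put $\delta=\lambda-1$ and assume $(h-1)\delta\ge2$. Take problem (3) with the weights $\lambda,1,\lambda,1,\dots$.

Every variable gains $\lambda+1$ in $n$ consecutive main pivots. So (4) need only be checked for $k=1,3,\dots,n-1$. In terms of the initial scores, these conditions are
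$$\begin{gathered}
s_0+\delta\ge s_1,\qquad s_1\ge s_2,\qquad s_2\ge s_3+1,\qquad s_{n-1}\ge s_0+1,\\
s_i+\delta\ge s_{i+1}\quad(i=3,5,\dots,n-3),\qquad s_i\ge s_{i+1}\quad(i=4,6,\dots,n-2).
\end{gathered}\tag{5}$$
Take
$$s_0=(h-2)\delta-1,\qquad s_1=s_2=1,\qquad s_i=(\lfloor i/2\rfloor-1)\delta\quad(3\le i\le n-1).$$
The first inequality of (5) has slack $(h-1)\delta-2\ge0$, and the others are equalities. So the simplex algorithm can cycle. Lemma 4.1 transfers the run to the other two algorithms. $\square$

If $\lambda>(h+1)/(h-1)$, the slack can be spread over all the inequalities of (5). The cycle then involves no ties.

**Example.** For $h=3$, the properties in Lemma 4.2 can be checked by hand on the problem
$$\begin{aligned}
\min\ &-x_1-x_3-x_5\\
\text{s.t. }\ &x_0=6x_1+3x_3+2x_5,\quad x_2=6x_3+3x_5+2x_1,\quad x_4=6x_5+3x_1+2x_3,\quad \mathbf x\ge\mathbf 0.
\end{aligned}$$
It can cycle from the basis $\{3,4,5\}$ with $\mathbf s=(0,1,1,0,1,1)$ and weights $2,1,2,1,\dots$. With weights in $[1,\lambda]$ for some $\lambda<2$, the simplex algorithm is finite on every problem with six variables.

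### 4.3 Weights with periodic ratios

In Theorem 4.3 we chose the weights to suit the problem. Now the weights are given.

**Theorem 4.4.** *Suppose that $p_{k+\tau}=\gamma p_k$ for all $k$, where $\tau\ge1$ is an integer and $\gamma>0$. Each of the simplex, MBU simplex and criss-cross algorithms with the GMOSV rule is finite for all problems and all initial scores if and only if $p$ is monotone.*

*If $p$ is not monotone and $\gamma\ge1$, then the simplex algorithm cycles on some problem with zero initial scores and ties broken by minimal index.*

To make the main pivots fall on weights of our choice, we use up the other weights with $K$ pairs of *delay variables* $u_t,v_t$. Consider
$$\begin{aligned}
\min\ &-z_3\\
\text{s.t. }\ &x_i=a_i(\mathbf z)+f_i\,(u_1+\dots+u_K)\quad(0\le i<n),\\
&u_t+v_t=0\quad(1\le t\le K),\qquad \mathbf x,\mathbf u,\mathbf v\ge\mathbf 0.
\end{aligned}\tag{6}$$

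**Lemma 4.5.** *Let $h\ge6$ be even, let $\varepsilon$ be sufficiently small, and let $\sigma_k\in\{1,-1\}$ satisfy $\sigma_{k+2}=-\sigma_k$. There is a vector $\mathbf f$ such that the following hold at every basis of (6) consisting of $B_k$ and one variable of each pair.*

1. *The nonbasic $x_i$ have the same reduced costs and leaving candidates as in (3).*
2. *A nonbasic $u_t$ has reduced cost $\sigma_k$, and a nonbasic $v_t$ has reduced cost $-\sigma_k$. If one of them enters, its mate is a leaving candidate, and no other delay variable is.*
3. *Let $k$ be even and $\sigma_k\ne\sigma_{k-1}$. If a delay variable of negative reduced cost enters, then none of $x_{k-4},\dots,x_{k-1}$ is a leaving candidate.*

*Proof.* Part 1 holds for every $\mathbf f$, since increasing a nonbasic $x_i$ changes no delay variable.

Define $\mathbf z^k$ by $a_i(\mathbf z^k)+f_i=0$ for $i=k,k+1,k+2$. When $u_1+\dots+u_K$ increases by one, the objective changes by $\varphi_k=-z_3^k$, and $x_i$ changes by $D_i^k=a_i(\mathbf z^k)+f_i$. Both $a_{k+1}$ and $a_{k+2}$ vanish at $\mathbf z^{k+1}-\mathbf z^k$, so
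$$\mathbf z^{k+1}-\mathbf z^k=(\varphi_k-\varphi_{k+1})P_k.\tag{7}$$

Restrict $\mathbf f$ to the space given by $f_{i+2}=-f_i$, which is two-dimensional because $4$ divides $n$. Let $R$ be the rotation about the third axis with $RV_j=V_{j+1}$. Since $a_{i+2}(R\mathbf z)=a_i(\mathbf z)$, we have $\mathbf z^{k+2}=-R\mathbf z^k$, and hence $\varphi_{k+2}=-\varphi_k$. So $\mathbf f\mapsto\boldsymbol\varphi$ maps this space linearly into itself.

If $\boldsymbol\varphi=\mathbf 0$, then by (7) all the $\mathbf z^k$ equal one vector $\mathbf z$, and $R\mathbf z=-\mathbf z$. This forces $\mathbf z=\mathbf 0$ and $\mathbf f=\mathbf 0$. The map is therefore bijective. Choose $\mathbf f$ with $\boldsymbol\varphi=\boldsymbol\sigma$. This gives part 2.

In part 3, $x_i$ changes at the rate $-\sigma_kD_i^k$. By (7) and $D_i^i=0$, this rate equals
$$2a_i(P_{k-1})\quad(i=k-2,\,k-1),\qquad 2a_i(P_{k-1})-2a_i(P_{k-3})\quad(i=k-4,\,k-3).$$
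For $k=2j+2$ and $\varepsilon\to0$, these numbers tend to $2\ell_j(V_{j+1})$ and $2\ell_{j-1}(V_{j+1})-2\ell_{j-1}(V_j)$. Both limits are positive in a regular polygon with more than four sides. $\square$

*Proof of Theorem 4.4.* Monotone weights are covered by Theorem 3.1. Suppose that $p$ is not monotone, so that it has both a strict rise and a strict fall. Let $L\ge2$ be a multiple of $\tau$, and put $Q=\gamma^{L/\tau}$ and $K=L-2$.

**The intended run.** Take problem (6) with $\sigma_0=1$, and start at $B_0$ with all $u_t$ nonbasic. The intended run makes the main pivots $0,1,2,\dots$. Whenever $\sigma_{k+1}\ne\sigma_k$, main pivot $k$ is followed by $K$ *delay pivots*, which exchange the two variables of each pair. By Lemmas 4.2 and 4.5, this is a run of the simplex algorithm if (4) holds together with the following condition:

(D) in each selection of a delay pivot, the delay candidates have scores at least as high as all candidates $x_i$.

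We number the delay variables before $x_0,\dots,x_{n-1}$, so that minimal index resolves ties in (D) as intended.

The run can be made to begin at any prescribed iteration. For each iteration to be skipped, add a separate equation $y+w=0$, with $w$ basic and cost $-1$ on $y$. Give $y$ maximal initial score and a smaller index than the variables of (6). These variables enter first, and their pairs are never candidates again. The right-hand side is still zero, so Lemma 4.1 applies.

Let $\pi_k$ be the weight that falls on main pivot $k$, and put $\pi_k=0$ for $k<0$. In each comparison of (4), the variable to be preferred moves at the main pivots congruent to $k$ and to $k+e$ modulo $n$. Here $e=n-3$ for the first comparison and $e=3$ for the second. The other variable always moves one main pivot later. Between main pivots $k$ and $k+n$, the lead of the preferred variable therefore grows by
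$$\Delta_k=(\pi_{k+e}-\pi_{k+e+1})-(\pi_{k+1}-\pi_k)\qquad(k\text{ odd}).$$

**Case $\gamma<1$.** Choose $\beta$ with $p_\beta<p_{\beta+1}$, and scale so that $p_\beta=1$ and $p_{\beta+1}=\lambda>1$. Take $h=6$ and $\sigma_1=-1$, and begin at iteration $\beta+1$. Then $\pi_{2j}=\lambda Q^j$ and $\pi_{2j+1}=Q^{j+1}$.

Choose $L$ so large that $\lambda Q\le\lambda-1$. For $k=2j-1\ge1$ we get
$$\Delta_k<\lambda Q^{j+1}-(\lambda-1)Q^j\le0.$$
The weights are summable, so we can choose the initial scores of the $x_i$ to give them a common limit along the intended run. The lead before main pivot $k$ is then $-\sum_{t\ge0}\Delta_{k+tn}>0$, which proves (4). Starting the delay variables above the common limit gives (D).

**Preparation for $\gamma\ge1$.** Take a fall $p_\alpha>p_{\alpha+1}$, and let $\beta>\alpha$ be the first index at which $\min_{k>\alpha}p_k$ is attained. Scale so that $p_\beta=1$. Then $\lambda=p_{\beta-1}>1$, and $p_k\ge1$ for all $k\ge\beta$.

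Take $\sigma_1=1$ and begin at iteration $\beta-1$. *Block $j$* consists of the main pivots $2j$ and $2j+1$, of weights $\lambda Q^j$ and $Q^j$, followed by $K$ delay pivots of weight at least $Q^j$.

**Case $\gamma>1$.** Take $h=6$, zero initial scores, and $L$ so large that $Q\ge\lambda$ and $(\lambda-1)Q>\lambda$. For $k=2j-1\ge-1$ we have
$$\Delta_k\ge(\lambda-1)Q^{j+1}-\lambda Q^j>0.$$
For odd $k\le-3$ we have $\Delta_k\ge0$, with equality only if $k+e<0$. The lead before main pivot $k$ is $\sum_{t\ge1}\Delta_{k-tn}\ge0$, which proves (4). A tie requires $k-n+e<0$. It is then between $x_i$ and $x_{i+1}$ with $1\le i\le n-2$, so minimal index resolves it as intended.

Consider a delay pivot of block $j$. The delay candidates have moved once in each earlier block, so their scores are at least $C_j=\sum_{0\le t<j}Q^t$. Each $x_i$ moves at most once per block.

The only entering candidate among the $x_i$ is $x_{2j+2}$. Its score is zero if $j=0$. Otherwise its last move had weight $Q^{j-1}$, and it did not move in block $j-2$. So its score is at most
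$$Q^{j-1}+\lambda\sum_{0\le t<j-2}Q^t\le C_j.$$
By part 3 of Lemma 4.5, no leaving candidate $x_i$ has moved in block $j-1$ or $j$. Its score is at most $\lambda\sum_{0\le t<j-1}Q^t\le C_j$. This proves (D).

**Case $\gamma=1$.** Put $\delta=\lambda-1$ and choose an even $h\ge\max\{6,\ 1+\lambda,\ 4+2/\delta\}$. Choose $\omega\in(2,2+\delta]$ such that $\omega-1$ is an integer multiple of $\delta$. The scores
$$s_0=s_1=s_2=1,\qquad s_i=(\lfloor i/2\rfloor-1)\delta\quad(3\le i\le n-4),\qquad s_{n-3}=s_{n-2}=s_{n-1}=\omega\tag{8}$$
satisfy (5), and hence (4). The inequality between $s_{n-1}$ and $s_0$ is strict, so minimal index resolves all ties as intended.

In $h$ blocks, every $x_i$ gains $1+\lambda$ and every delay variable gains at least $h\ge1+\lambda$. So (D) holds if the delay variables start with sufficiently high scores. This completes the proof of the equivalence.

**Zero initial scores for $\gamma=1$.** We first describe a finite sequence of *preparatory pivots* that creates the required scores, and then make the simplex algorithm perform it.

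Add to (6) a duplicate of the column of each $x_i$. Extend the objective to a vector $\hat{\mathbf c}$ by making the duplicates so expensive that their reduced costs are positive at every basis of (6). Start with zero scores at $B_{-3}$, with all $u_t$ and all duplicates nonbasic.

To *charge* a basic $x_i$, exchange it with its duplicate and back, $h$ times. Each of these pivots has a unique leaving candidate. By giving each of them weight $1$ or $\lambda$, we can raise the score of $x_i$ by $2h+t\delta$ for any integer $0\le t\le2h$. The preparatory pivots are as follows.

1. Exchange the variables of each delay pair a large even number of times, with weight 1.
2. Charge $x_0,x_1,x_2$ by $2h$ each.
3. Make the main pivots $-3,-2,-1$, each with weight 1.
4. Charge $x_3,\dots,x_{n-1}$ so that the scores of all the $x_i$ become those in (8) plus $2h$.

In each of these pivots, the leaving variable is the one chosen by the rule. In step 1, the $x_i$ have score zero and larger indices than the delay variables. In step 3, $x_0$ beats $x_1$ by index and $x_2$ beats $x_3$ by score.

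It remains to control the entering variables and the timing. Let $\mathbf X$ be the vector of all the variables so far. For vectors $\mathbf c^0=\mathbf 0,\mathbf c^1,\dots,\mathbf c^T=\hat{\mathbf c}$, add the constraints
$$y_t+w_t+(\mathbf c^t-\mathbf c^{t-1})^T\mathbf X=1,\qquad y_t,w_t\ge0\qquad(t=1,\dots,T),$$
and replace the objective by $-\sum_t y_t$. The $w_t$ are initially basic, and the $y_t$ receive the largest indices, in increasing order.

Along our run $\mathbf X=\mathbf 0$. The new rows thus keep right-hand side 1, and they lose the ratio test to a row with right-hand side 0 whenever a variable of $\mathbf X$ enters. Each $y_t$ has reduced cost $-1$ and score zero until it replaces $w_t$, after which $w_t$ has reduced cost 1. When exactly $y_1,\dots,y_t$ have entered, the reduced costs of $\mathbf X$ are those of the objective $\mathbf c^t$. Hence $y_{t+1}$ enters precisely when none of these is negative.

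To force a preparatory pivot in which $q$ enters and $r$ leaves, let $\mathbf c^t$ be 1 on $r$, very large on the other variables that are nonbasic after the pivot, and zero elsewhere. Before the pivot, the only negative reduced cost in $\mathbf X$ is $\bar c_q=-t_{rq}$. After it there is none. To wait for one iteration, take $\mathbf c^t=\mathbf c^{t-1}$.

Since $p$ is periodic, waiting lets us give every preparatory pivot its prescribed weight. It also lets main pivot 0 fall on an iteration congruent to $\beta-1$ modulo $\tau$, just after $y_T$ enters. From then on the algorithm follows the intended run forever. $\square$

## 5 Conclusions and further research

The assumption of [8] that the GMOSV weights are nondecreasing can be replaced by monotonicity in either direction. Among weights with periodic ratios, and with arbitrary initial scores, no further relaxation is possible. For the simplex algorithm with a fixed even number $n\ge6$ of variables, the weights may vary freely within any fixed factor below $1+4/(n-2)$, and this constant is exact. Since Theorem 3.2 covers every such sequence, the weights may be chosen during the run, for example from steepest edge information as proposed in [8].

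Three questions remain open.

1. What is the exact threshold for the criss-cross algorithm? Theorem 4.3 determines the permissible $\lambda-1$ only up to a factor of about two.
2. What changes if only zero initial scores are allowed? The extremal example of Theorem 4.3 and the case $\gamma<1$ of Theorem 4.4 both use nonzero ones.
3. Which weight sequences without periodic ratios give a finite rule on all problems? By Corollary 3.5, they need not be monotone.
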